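# Planted Cliques Are as Hard as Planted Progressions

Claude

*Autonomous unpublished manuscript*

## Abstract

A clique of size $k\gg\sqrt{n\log n}$ planted in $G(n,\frac12)$ can be detected in time $\widetilde O((n/k)^3)$, while information theory only forces about $(n/k)^2$ queries. Stronger lower bounds have assumed the *Planted Clique Conjecture* or restricted the algorithm. We consider two questions.

1. *Can an assumption that does not mention graphs rule out very fast sublinear time algorithms?*
2. *Can such an assumption explain the hardness of planted cliques of polynomial size?*

We answer both with a reduction from a problem in the style of $d$-SUM. Its input is a collection of random residues modulo a large prime, a few of which lie in a hidden generalized arithmetic progression of constant rank $d$. The reduction produces a graph that is statistically close to a standard planted clique instance. Its overhead is a polynomial whose degree does not depend on $d$.

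Suppose that the exponent of the time needed to find such progressions grows with $d$. Then for every $C$ there is a $\beta>0$ such that planted cliques of size up to $n^\beta$ cannot be detected in time $n^C$. Moreover, every detection algorithm, adaptive or not, needs time $(n/k)^{2+\Omega(1)}$ whenever $k\le n^{1-\Omega(1)}$. The assumption is new, and we prove it for generic group algorithms.

## 1 Introduction

The planted clique problem is the starting point of many average case reductions, but it is rarely their target. The difficulty is that a reduction must create $\binom k2$ edges at a location it does not know, and must leave every other edge uniformly random.

Mardia, Asi and Chandrasekher [MAC20] met this difficulty in the study of sublinear time algorithms. They recovered cliques of size $\Theta(\sqrt{n\log n})$ in time $\widetilde O(n^{3/2})$. Under the *Planted Clique Conjecture*, they showed that this is essentially optimal among non-adaptive rectangular algorithms. Their third open problem asks whether a different hardness assumption can give evidence against fast sublinear time algorithms.

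They also showed why this is demanding. A lower bound of $n^{1+\epsilon}$ at $k=\widetilde\Theta(\sqrt n)$ implies a superlinear lower bound for detecting very small planted cliques. So an answer must derive the hardness of planted clique itself from something else. We derive it from an arithmetic problem.

### 1.1 Our Contribution

In the *planted progression problem* $\mathsf{PP}_d(m)$, we are given a few lists of $m$ random residues each, modulo a large prime. One hidden entry of each list has the form $g_1c_1+\dots+g_dc_d$. The generators $c_1,\dots,c_d$ are shared by all lists, and the coefficients are small random integers. The task is to find $d+1$ entries that satisfy a linear relation with small coefficients.

Exhaustive search takes time $m^{O(d)}$. The *Planted Progression Conjecture* (Conjecture 5.4) says that no single exponent works for all $d$.

**Reductions:**

Theorem 3 turns an instance of $\mathsf{PP}_d(m)$ into $m^3$ graphs. One of them is within total variation distance $o(1)$ of a uniformly random graph with a clique on the hidden entries. This clique has polynomial size.

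Theorem 1 concludes that any algorithm for detecting planted cliques with $(n/k)^{2+\epsilon}$ adaptive queries can be used to solve $\mathsf{PP}_d$, where $\epsilon$ depends only on $d$. Both theorems are unconditional.

**Impossibility Results:**

Under the *Planted Progression Conjecture*, Theorem 2 gives the following for the usual model, with edge density $\frac12$ and a fixed clique size.

- Detection needs time $(n/k)^{2+\Omega(1)}$, which is $n^{1+\Omega(1)}$ at $k=\widetilde\Theta(\sqrt n)$. This answers the question of [MAC20], with no restriction on the algorithm.
- For every $C$, detection is impossible in time $n^C$ for all $k\le n^{\beta}$, where $\beta=\beta(C)>0$. In particular, no polynomial time algorithm detects planted cliques of any size $k=n^{o(1)}$.

These results have two limitations. First, our conjecture is a new variant of the planted $d$-SUM conjecture, and we have not derived it from an established assumption (see Section 4). Second, our exponents are small. We do not reach time $(n/k)^3$ or clique size $n^{1/2-o(1)}$.

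### 1.2 Open problems

1. Our source problem has many overlapping solutions, and its numbers are long.
   > *Is there a reduction to planted clique from $d$-SUM with a single planted solution?*
2. Our exponent $\beta$ shrinks as the running time grows. This is unavoidable for a source problem that is in $\mathsf P$ for each fixed $d$.
   > *Does an arithmetic assumption give superpolynomial hardness at one fixed clique size $n^\beta$?*

## 2 Related work

Planted cliques were introduced in [Jer92, Kuč95], and they can be found in polynomial time when $k=\Omega(\sqrt n)$ [AKS98]. Evidence of hardness below this size comes mainly from restricted models, such as statistical queries [FGR+17] and sum-of-squares [BHK+19]. Hirahara and Shimizu [HS24] proved that many forms of the conjecture are equivalent. For reductions that start from planted clique, see [AAK+07, BB20, GHJS]. We know of no earlier reduction that produces planted cliques of polynomial size from a problem other than a planted subgraph or submatrix problem.

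Rácz and Schiffer [RS19] showed that the query complexity of detection is $\widetilde\Theta((n/k)^2)$ when computation is free. Mardia, Verchand and Wein [MVW24] proved a lower bound of $(n/k)^{3-o(1)}$ for non-adaptive low-degree tests. That bound and the one in [MAC20] are quantitatively stronger than ours, but they apply to restricted algorithms.

Our source problem has several relatives: planted $d$-SUM at low density [ASS+24], learning a subspace with noise [DKL09], and noisy polynomial interpolation [NP99, BN00].

Our proof borrows three ideas. Additive structure makes cliques more likely in random Cayley sum graphs [Gre05]. A random low-degree polynomial vanishes on either very few or very many points of a structured set, as in the random algebraic method [Buk15]. Finally, our search-to-decision step tests one vertex at a time, in the spirit of [AAK+07, HS24].

## 3 Our techniques

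### 3.1 Reductions

#### 3.1.1 From a progression to a clique

> POWER-SUM-GRAPH (Algorithm 1) has one vertex for each residue $a_v$ modulo $q$. Given a multiplier $y$, it forces the edge $\{v,w\}$ when $y(a_v+a_w)^d/q$ is very close to an integer. It fills in the other pairs at random.

To see why this works, consider a general exponent $r$ in place of $d$. Write the hidden entries as $\langle g_i,c\rangle$, and call the other entries *decoys*.

For two hidden entries, $y\langle g_i+g_j,c\rangle^r$ is a small integer combination of the monomials $yc^\alpha$ with $|\alpha|=r$. If every $yc^\alpha/q$ is close to an integer, all the clique edges appear at once. This takes $\binom{d+r-1}{r}$ coincidences, however large the clique is. We obtain them by trying many values of $y$.

For a decoy $a$, the quantity $y(a+\langle g,c\rangle)^r/q$ behaves like a random polynomial in $g$ with $\binom{d+r-1}{d}$ free coefficients. If these are all small, the decoy is joined to the whole clique, which does not happen in a true planted clique instance. So $\binom{d+r-1}{d}$ coincidences must have probability well below $1/m$.

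The ratio of the two counts is $d/r$, so we must try $m^{\Theta(d/r)}$ multipliers. For $r=2$, this costs as much as solving the source problem directly. For $r=d$, it is a fixed polynomial.

#### 3.1.2 From a sublinear time algorithm to a test for small cliques

> Lemma 6.2 runs a sublinear time algorithm on a virtual graph whose vertices are hashed into a smaller planted clique instance.

The simulation is faithful as long as the algorithm has queried few clique edges. If it usually stops by then, it detects the small clique. Otherwise it queries clique edges far more often than chance allows. In that case, checking whether it queries a given pair is itself a useful test. Lemma 6.1 turns either kind of test into a procedure that locates clique vertices.

### 3.2 Impossibility results

Formal definitions are in Section 5. The following theorem is proved in Section 6.4.

**Theorem 1.** *Fix an integer $d\ge2$ and constants $\gamma,\delta>0$, and let $\epsilon=32^{-d}/50$. Let $1\le k\le n^{1-\gamma}$ and $m=\lfloor n/(2k)\rfloor$. Suppose that an algorithm for $\mathsf{PC_D}(n,k)$ runs in time $T$, makes at most $(n/k)^{2+\epsilon}$ adaptive queries, and has advantage at least $\delta$. Then $\mathsf{PP}_d(m)$ can be solved with probability $1-o(1)$ in time $O(m^6T+m^8)$.*

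**Theorem 2.** *Assume the Planted Progression Conjecture, and let $1\le k\le n^{1-\gamma}$ for a constant $\gamma>0$.*

*(a) For every $C$ there is an $\epsilon>0$ such that every algorithm for $\mathsf{PC_D}(n,k)$ with running time $O((n/k)^C)$ and at most $(n/k)^{2+\epsilon}$ queries has advantage $o(1)$.*

*(b) There is an absolute constant $\epsilon_0>0$ such that every algorithm for $\mathsf{PC_D}(n,k)$ with running time $O((n/k)^{2+\epsilon_0})$ has advantage $o(1)$.*

*(c) For every $C$ there is a $\beta>0$ such that, when $k\le n^\beta$, every algorithm for $\mathsf{PC_D}(n,k)$ with running time $O(n^C)$ has advantage $o(1)$.*

*Proof.* For (a), take the $d$ that the conjecture provides for the exponent $C+8$, and take $\epsilon$ from Theorem 1. If the advantage exceeded a positive constant for infinitely many $n$, Theorem 1 would contradict the conjecture.

For (b), apply (a) with $C=3$ and set $\epsilon_0=\epsilon/2$.

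For (c), apply (a) with $2C$ and set $\beta=\epsilon/3$. Then $n^C\le(n/k)^{2C}$, and the whole graph has fewer than $n^2\le(n/k)^{2+\epsilon}$ pairs. ∎

**Remark 3.1.** For $k\ge3\log n$, the same bounds hold for recovery with constant success probability. A recovery algorithm gives a test: check whether the first $\lceil3\log n\rceil$ vertices of its output form a clique.

## 4 On the relationship between planted progressions and $d$-SUM

With only $d+1$ lists, $\mathsf{PP}_d$ would be a planted $(d+1)$-SUM problem with small unknown coefficients. Our problem differs from the usual setting of that problem in two ways.

**It has many solutions.** Any $d+1$ hidden entries satisfy a short relation. However, there are fewer than $m^{0.01}$ such sets, among more than $m^{d+1}$ candidates. Meet-in-the-middle takes time $m^{d/2+O(1)}$, and Proposition 4.1 shows that generic algorithms cannot improve on this.

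**Its numbers are long.** The $M$ input numbers have about $M\log^2m$ bits each. The lattice attack on low density subset sum [LO85] needs a bit length of order $M^2$. It can be run on random sublists of length about $\sqrt m$, but these keep $d+1$ hidden entries only with probability $m^{-\Omega(d)}$. We know of no attack that runs in time $m^{o(d)}$.

Call an algorithm *generic* [Sho97] if it uses the input only by forming $\mathbb Z_q$-linear combinations of the entries and learning which of them are equal.

**Proposition 4.1.** *A generic algorithm that forms $T$ combinations solves $\mathsf{PP}_d(m)$ with probability at most $(T+M+2)^2\,(m^{-(d+1)}+1/q)+o(1)$.*

*Proof.* We use the notation of Definition 5.3. By the Schwartz–Zippel lemma, any $d$ of the vectors $g_i$ are linearly independent, except with probability $d\ell^d/H=o(1)$. Their determinants are smaller than $q$, so they are also independent modulo $q$. Fix such vectors, and fix the coins of the algorithm.

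Run the algorithm while declaring two combinations equal only when they are equal as formal linear forms. This determines at most $(T+M+2)^2$ nonzero forms, namely the pairwise differences and the output. The real run can succeed only if one of these forms vanishes on the input.

A fixed nonzero form $z$ takes a uniform value unless it is supported on the hidden entries and $\sum_iz_{u_i}g_i\equiv0$. In that case its support has size at least $d+1$. A fixed set of that size consists of hidden entries with probability at most $m^{-(d+1)}$. A union bound finishes the proof. ∎

This is evidence in a restricted model only. Neither lattice reduction nor Algorithm 1 is generic.

## 5 Notation and Technical Definitions

Logarithms are in base 2. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|x\|$ is the distance from $x$ to the nearest integer. For $a\in\mathbb Z_q$, we view $a/q$ as an element of $\mathbb T$. For a multi-index $\alpha\in\mathbb Z_{\ge0}^d$, we use the usual notation $|\alpha|$, $\alpha!$ and $x^\alpha$. Hidden constants may depend on $d$, $\gamma$ and $\delta$.

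**Definition 5.1** (Planted Clique Detection Problem: $\mathsf{PC_D}(n,k)$). The distribution $\mathsf G(n,\frac12,k)$ is obtained from $\mathsf G(n,\frac12)$ by making a uniformly random set of $k$ vertices a clique. The *advantage* of an algorithm is the absolute difference between its acceptance probabilities on these two distributions.

**Definition 5.2** (Partite planted clique distribution: $\mathsf P(\ell,m)$). The vertex set $[\ell]\times[m]$ consists of $\ell$ lists of $m$ vertices. A vertex $u_i$ is chosen uniformly from list $i$, independently for each $i$. The vertices $u_1,\dots,u_\ell$ form a clique. Every other pair is an edge independently with probability $\frac12$.

**Definition 5.3** (Planted Progression Problem: $\mathsf{PP}_d(m)$). For $d\ge2$, set
$$\ell=\lfloor m^{32^{-d}}\rfloor,\qquad H=\lceil m^{8^{-d}}\rceil,\qquad M=\ell m,$$
and let $q$ be the least prime above $2^{M\log^2m}$. Let $V=[\ell]\times[m]$. Draw the following independently and uniformly:

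- generators $c\in\mathbb Z_q^d$;
- for each $i\in[\ell]$, a vector $g_i\in[H]^d$ and a position $u_i$ in list $i$;
- for each other position $v\in V$, a decoy $a_v\in\mathbb Z_q$.

Set $a_{u_i}=\langle g_i,c\rangle$. Given only $q$ and $(a_v)_{v\in V}$, the task is to find a *short relation*. This is a nonzero $z\in\mathbb Z^V$ with at most $d+1$ nonzero entries, each of absolute value at most $d!H^d$, such that $\sum_vz_va_v\equiv0\pmod q$.

By Cramer's rule, any $d+1$ hidden entries support a short relation.

**Conjecture 5.4** (Planted Progression Conjecture). *For every $C$ there is a $d\ge2$ such that every algorithmic family with running time $O(m^C)$ solves $\mathsf{PP}_d(m)$ with probability less than $\frac12$ for all large $m$.*

### 5.1 Model of Computation

As in [MAC20], we work with families of randomized algorithms, one for each input size. Graphs are given by their adjacency matrices. An edge query takes unit time, and so does sampling a vertex. Queries may be adaptive, and we assume that none is repeated. The description length of an algorithm counts towards its running time. Arithmetic modulo $q$ is charged by the bit.

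## 6 Reductions

### 6.1 Turning a progression into a clique

Let $D=\binom{2d-1}{d}\le4^{d-1}$. There are exactly $D$ multi-indices with $|\alpha|=d$, and also exactly $D$ with $|\alpha|<d$. Let $\tau=1/\lceil m^{2/D}\rceil$.

> **Algorithm 1: POWER-SUM-GRAPH**
>
> **Input:** residues $(a_v)_{v\in V}$ and a multiplier $y\in\mathbb Z_q\setminus\{0\}$.
>
> **Output:** a graph on $V$.
>
> For each pair $\{v,w\}$:
> 1. Compute $\theta_{vw}=y(a_v+a_w)^d/q\in\mathbb T$. Call the pair *forced* if $\|\theta_{vw}\|\le\tau/2$.
> 2. If the pair is forced, add the edge. Otherwise add it independently with probability $(\frac12-\tau)/(1-\tau)$.

**Theorem 3.** *Fix $d\ge2$ and draw an instance of $\mathsf{PP}_d(m)$. Run Algorithm 1 with $m^3$ independent uniform multipliers to obtain $G_1,\dots,G_{m^3}$. Each run takes time $O(m^{4.1})$. There is an index $t$, determined by $c$ and the multipliers, such that $(G_t,u_1,\dots,u_\ell)$ is within total variation distance $o(1)$ of a sample from $\mathsf P(\ell,m)$ together with its clique.*

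*Proof.* **Runtime analysis:** A run performs $O(M^2)$ operations on numbers of $O(M\log^2m)$ bits, and $M\le m^{1.001}$. Schoolbook arithmetic suffices.

**Correctness analysis:**

**Step 1** We find a multiplier that forces the clique. Let $R=4(2dH)^d/\tau$, and call $y$ *lucky* if
$$\|yc^\alpha/q\|\le1/R\quad\text{for all }|\alpha|=d.$$
Divide $\mathbb T^D$ into $R^D$ boxes of side $1/R$. Some box contains the point $(yc^\alpha/q)_{|\alpha|=d}$ for at least $q/R^D$ values of $y$, and the difference of any two such values is lucky. So for every $c$, at least $q/R^D-1$ nonzero multipliers are lucky.

Since $dD8^{-d}\le\frac18$, we have $R^D=O(m^{17/8})$. Hence one of our $m^3$ multipliers is lucky with probability $1-o(1)$. Let $t$ be the index of the first lucky one (or $1$ if there is none), and call this multiplier $y$.

The expansion of $\langle g_i+g_j,c\rangle^d$ in the monomials $c^\alpha$ has nonnegative integer coefficients with sum at most $(2dH)^d$. If $y$ is lucky, then
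$$\|\theta_{u_iu_j}\|\le(2dH)^d/R=\tau/4,$$
so every pair of hidden entries is forced.

**Step 2** We record two genericity conditions. Let $\Lambda=m^{10}$ and $\mu_\alpha=d!/((d-|\alpha|)!\,\alpha!)$.

- (G1) For any $D$ distinct indices $i$, the $D\times D$ integer matrix $(g_i^\alpha)_{i,\,|\alpha|<d}$ is nonsingular.
- (G2) For every $0\le j<d$ and every nonzero integer vector $(z_\alpha)_{|\alpha|=j}$ with all $|z_\alpha|<\Lambda$, we have $\sum_{|\alpha|=j}z_\alpha\mu_\alpha c^\alpha\not\equiv0\pmod q$.

Distinct monomials are linearly independent, so each determinant in (G1) is a nonzero polynomial in the $g_i$, of degree at most $dD$. By the Schwartz–Zippel lemma, (G1) fails with probability at most $dD\ell^D/H$. This is $o(1)$ because $\ell^D\le H^{1/4}$. By the same lemma, (G2) fails with probability at most $d^2(2\Lambda)^D/q=o(1)$.

From now on, fix $c$, the $g_i$, the $u_i$ and a lucky $y$, and assume (G1) and (G2). The decoys are still independent and uniform, because the choice of $y$ did not depend on them.

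**Step 3** We show that the phases involving decoys are equidistributed. For a decoy $v$ and $|\alpha|<d$, let
$$\xi_{v,\alpha}=y\,\mu_\alpha c^\alpha a_v^{\,d-|\alpha|}/q\in\mathbb T .$$
The multinomial theorem gives
$$\theta_{vu_i}=y\langle g_i,c\rangle^d/q+\sum_{|\alpha|<d}g_i^\alpha\,\xi_{v,\alpha}.\tag{6.1}$$

Order the decoys arbitrarily. Let $X_v$ be the vector consisting of all the $\xi_{v,\alpha}$ and of $\theta_{vw}$ for all earlier decoys $w$. It has at most $D+M$ coordinates. For an integer vector $z$, we have $\langle z,X_v\rangle=yP_z(a_v)/q$, where
$$P_z(a)=\sum_{|\alpha|<d}z_\alpha\mu_\alpha c^\alpha a^{d-|\alpha|}+\sum_{w<v}z_w(a+a_w)^d .$$

Suppose that $z\neq0$ and that all its entries have absolute value less than $\Lambda$. If every $z_w$ is zero, then $P_z$ is nonconstant by (G2). Otherwise, the coefficient of $a^{d-1}$ equals $d\sum_wz_wa_w$ plus a fixed residue. It is uniform over the choice of the earlier decoys, so $P_z$ is constant with probability at most $1/q$. Thus all these polynomials are nonconstant, except with probability $(2\Lambda)^{D+M}/q$.

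When this holds, Weil's bound (Lemma 7.1) shows that, given the earlier decoys,
$$\big|\mathbb E_{a_v}\,e^{2\pi i\langle z,X_v\rangle}\big|\le dq^{-1/2}\quad\text{for all such }z.$$
Let $\widetilde X_v$ be obtained by adding independent Fejér noise of order $\Lambda$ to every coordinate of $X_v$. By Lemma 7.2, its conditional law is within total variation distance $d(2\Lambda)^{D+M}q^{-1/2}$ of uniform.

The vectors $\widetilde X_w$ with $w<v$ depend only on the earlier decoys and their own noise. So we may add up the errors over $v$. Since $(2\Lambda)^{D+M}=2^{O(M\log m)}$ and $q>2^{M\log^2m}$, the sum is $o(1)$. Therefore the coordinates $\widetilde\xi_{v,\alpha}$ and $\widetilde\theta_{vw}$ of all the $\widetilde X_v$ are jointly within distance $o(1)$ of independent uniform elements of $\mathbb T$. Call the latter law the *ideal law*.

**Step 4** We show that the noise does not change which pairs are forced. Define $\widetilde\theta_{vu_i}$ by (6.1), with $\widetilde\xi$ in place of $\xi$.

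By Lemma 7.2, every noise term has size at most $m^{-5}$, except with probability $O(M^2m^{-5})$. In that case
$$\|\theta-\widetilde\theta\|\le DH^dm^{-5}\le m^{-4}$$
for every pair that contains a decoy.

Under the ideal law, each $\widetilde\theta$ is uniform. For $\widetilde\theta_{vu_i}$, this holds because $\widetilde\xi_{v,0}$ has coefficient $1$ in (6.1). So the probability that some $\widetilde\theta$ lies within $m^{-4}$ of $\pm\tau/2$ is $O(M^2m^{-4})+o(1)$. Hence $\theta$ and $\widetilde\theta$ force the same pairs with probability $1-o(1)$.

**Step 5** It remains to identify the forced pairs under the ideal law. Pairs of decoys are forced independently with probability $\tau$. The sets
$$F_v=\{i\in[\ell]:\|\widetilde\theta_{vu_i}\|\le\tau/2\}$$
are independent of these pairs and of each other.

A nonsingular integer matrix preserves the uniform measure on $\mathbb T^D$. By (G1) and (6.1), any $D$ of the phases $\widetilde\theta_{vu_1},\dots,\widetilde\theta_{vu_\ell}$ are therefore independent and uniform. By Lemma 7.3, $F_v$ is within distance $(2\ell\tau)^D$ of a set that contains each index independently with probability $\tau$. The total error over all decoys is at most
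$$M(2\ell\tau)^D\le2^D\ell^{D+1}/m=o(1).$$

So, up to an error of $o(1)$, every pair outside the clique is forced independently with probability $\tau$. It then becomes an edge with probability $\tau+(\frac12-\tau)=\frac12$. The positions $u_i$ are uniform and independent of $c$, the $g_i$ and the multipliers, which completes the proof. ∎

### 6.2 Locating clique vertices with a weak test

For $j\ge0$ and $x\in\{0,1\}^2$, define a distribution $\mathcal D_{j,x}$ on graphs with vertex set $[N]$ as follows. The planted clique consists of a uniformly random $j$-subset of $\{3,\dots,N\}$, together with each $s\in\{1,2\}$ that has $x_s=1$. The pair $\{1,2\}$ is always an edge. All other pairs are independent fair coins.

**Lemma 6.1.** *Let $\kappa\ge1$ and $N\ge\kappa m+2$. Suppose that a test $\mathcal B$ runs in time $T'$, and that its acceptance probabilities on two of the distributions $\mathcal D_{j,x}$ with $j\le\kappa$ differ by at least $\eta$. Let $L=\lceil100\kappa^2\eta^{-2}\ln m\rceil$, and assume that $\ell\ge d+2+\kappa L$.*

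*Then, given $G\sim\mathsf P(\ell,m)$, we can list $O(\kappa m)$ tuples that include $(u_1,\dots,u_{d+1})$ with probability $1-o(1)$. This takes time $O(\kappa Lm^2(T'+N^2))$.*

*Proof.* Join the two parameter values by a path that clears the bits of $x$, then changes $j$ by one at a time, and then sets the required bits. The path has at most $\kappa+4\le5\kappa$ steps. So some step changes the acceptance probability by at least $\eta/(5\kappa)$.

We guess this step, the sign of the change, and the vertex $u_{d+2}$. There are $O(\kappa m)$ possible guesses, and we output one tuple for each. It suffices to analyze the correct guess.

Set aside $L$ disjoint groups of $\kappa$ lists, avoiding the first $d+2$ lists. For each vertex $v$ in the first $d+1$ lists and each group, we build an input for $\mathcal B$. A *dummy* is a new vertex whose edges are fresh fair coins.

- Suppose the step is between $(j,00)$ and $(j+1,00)$. Put dummies in positions 1 and 2. Fill the other positions, in random order, with $v$, with $j$ lists of the group, and with dummies.
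- Suppose the step flips $x_s$ at a fixed $j$. Put $v$ in position $s$. In position $3-s$, put $u_{d+2}$ if $x_{3-s}=1$, and a dummy otherwise. Fill the other positions, in random order, with $j$ lists of the group and with dummies.

Make $\{1,2\}$ an edge, and copy the other pairs of non-dummy vertices from $G$.

Condition on the clique of $G$. Each list contains exactly one clique vertex. So the input follows one of the two distributions of the step when $v$ is in the clique, and the other one when it is not. Every copied pair has an endpoint in the group, so the $L$ inputs built for $v$ are independent.

By Hoeffding's inequality, the acceptance rate of $\mathcal B$ on these inputs differs from its mean by less than $\eta/(10\kappa)$, except with probability $2m^{-2}$. With probability $1-o(1)$, this holds for all $(d+1)m$ choices of $v$. In each of the first $d+1$ lists, the clique vertex then has the largest rate or the smallest rate, according to the guessed sign. We output these vertices. ∎

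### 6.3 Obtaining a weak test from an adaptive algorithm

Let $\mathcal A$ be the algorithm in Theorem 1. Set
$$p=k/n,\qquad\lambda=p^{-\epsilon},\qquad E=\lceil\lambda^2\rceil,\qquad\kappa_0=E^3 .$$
Then $\lambda\to\infty$, and $\mathcal A$ makes at most $Q=\lambda p^{-2}$ queries.

**Lemma 6.2.** *Let $\kappa=\min(k,\kappa_0)$. For large $n$, there are an $N$ with $\kappa m+2\le N\le\kappa/p+3$ and a test $\mathcal B$ with running time $\widetilde O(T)$ whose acceptance probabilities on two of the distributions $\mathcal D_{j,x}$ with $j\le\kappa$ differ by at least $\kappa_0^{-2}$.*

*Proof.* If $k\le\kappa_0$, take $N=n+2$ and run $\mathcal A$ on the vertices $3,\dots,N$. This separates $\mathcal D_{0,00}$ from $\mathcal D_{k,00}$ by $\delta$. So assume that $k>\kappa_0=\kappa$, and let $N_0=\lceil\kappa/p\rceil$.

**Step 1** We define the simulation. Given a graph $G'$ on $[N_0]$, sample a uniformly random function $h:[n]\to[N_0]$ lazily, and run $\mathcal A$. When $\mathcal A$ queries $\{v,w\}$, look at its image $\{h(v),h(w)\}$. If the image is a pair of distinct vertices that has not been read yet, read it in $G'$ and return the result. Otherwise return a fair coin.

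If $G'\sim\mathsf G(N_0,\frac12)$, all answers are independent fair coins, so the simulation is exact.

**Step 2** We analyze the simulation when $G'\sim\mathsf G(N_0,\frac12,\kappa)$ has clique $S$. Let $K'=h^{-1}(S)$ be the clique of the virtual graph. In any run, call a query a *clique query* if both endpoints are in that run's clique. A *stopped run* ends when $\mathcal A$ halts or completes its $E$-th clique query.

First compare the simulation with a run on a true random graph with clique $K'$. Given $S$ and $h$, queries other than clique queries receive fresh fair coins in both. The simulation answers a clique query by reading a new pair inside $S$, unless two distinct endpoints of clique queries have the same image. Given $S$ and $K'$, the true run is independent of $h|_{K'}$, which is a uniformly random map to $S$. The clique queries of a stopped run have at most $2E$ endpoints. So the two stopped runs can be coupled to agree, with no such collision, except with probability $2E^2/\kappa=o(1)$.

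Next we correct the clique size. Given its size $k'\sim\mathsf{Bin}(n,\kappa/N_0)$, the set $K'$ is uniform. Couple uniformly random cliques of sizes $k$ and $k'$ as nested sets $K_-\subseteq K_+$ in the same background graph. The two runs agree until some query inside $K_+$ has an endpoint outside $K_-$. Given $K_+$, the run with clique $K_+$ is independent of $K_-$. So the stopped runs disagree with probability at most
$$2E\,\frac{\mathbb E|k'-k|}{k}\le2E\left(\frac1{\sqrt k}+\frac1{N_0}\right)=o(1),$$
where we used $k>E^3$ and $N_0\ge E^3$.

Thus the stopped simulation can be coupled, with probability $1-o(1)$, to a stopped run on $\mathsf G(n,\frac12,k)$. Under this coupling, its clique queries read distinct pairs inside $S$.

**Step 3** Let $\rho$ be the probability that $\mathcal A$ makes at least $E$ clique queries on $\mathsf G(n,\frac12,k)$.

Suppose that $\rho\le\delta/2$. By Steps 1 and 2, the simulation distinguishes $\mathsf G(N_0,\frac12)$ from $\mathsf G(N_0,\frac12,\kappa)$ with advantage at least $\delta/2-o(1)$. Take $N=N_0+2$ and run it on the vertices $3,\dots,N$.

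Now suppose that $\rho>\delta/2$. Take $N=N_0$, and let $\mathcal B$ accept when the simulation reads the pair $\{1,2\}$. Since $h$ is uniform, the joint law of $S$ and the set of pairs read is invariant under permutations of $[N]$.

The law $\mathcal D_{\kappa-2,11}$ is $\mathsf G(N,\frac12,\kappa)$ conditioned on $1,2\in S$. By Step 2, the simulation reads at least $(\rho-o(1))E$ pairs inside $S$ on average. By symmetry, $\mathcal B$ accepts $\mathcal D_{\kappa-2,11}$ with probability at least
$$\frac{(\rho-o(1))E}{\binom\kappa2}\ge\frac{\delta\lambda^2}{2\kappa^2}.$$

The law $\mathcal D_{\kappa,00}$ is obtained by conditioning on $1,2\notin S$, and then on the edge $\{1,2\}$, which has probability $\frac12$. By symmetry again, $\mathcal B$ accepts it with probability at most
$$\frac{2Q}{\binom{N-\kappa}2}\le\frac{5\lambda}{\kappa^2}.$$
Since $\lambda\to\infty$, the difference is at least $\kappa^{-2}$ for large $n$. ∎

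### 6.4 Proof of Theorem 1

Take $\mathcal B$, $\kappa$ and $N$ from Lemma 6.2, and let $\eta=\kappa_0^{-2}$. In Lemma 6.1, we then have
$$\kappa L=O(\kappa_0^7\log m)=O(m^{42\epsilon}\log m).$$
Since $\ell=\lfloor m^{50\epsilon}\rfloor$, the hypotheses of that lemma hold for large $m$.

Given an instance of $\mathsf{PP}_d(m)$, generate the $m^3$ graphs of Theorem 3, and run the procedure of Lemma 6.1 on each. For every tuple that it lists, try all nonzero coefficient vectors with entries of absolute value at most $d!H^d$. Output the first short relation found.

**Runtime analysis:** Each graph is built in time $O(m^{4.1})$. Since $\kappa L=O(m^{0.001})$ and $N=O(m^{1.001})$, Lemma 6.1 takes time $O(m^{2.1}T+m^{4.1})$ per graph. It lists $O(m^{1.001})$ tuples. Each tuple has $O(H^{d(d+1)})=O(m^{0.1})$ coefficient vectors, and each vector is checked in time $O(m^{2.1})$. The total over all $m^3$ graphs is $O(m^6T+m^8)$.

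**Correctness analysis:** By Theorem 3 and Lemma 6.1, the tuples listed for $G_t$ include $(u_1,\dots,u_{d+1})$ with probability $1-o(1)$. This tuple supports a short relation. Every output is verified, so the other graphs cannot cause an error. ∎

## 7 Auxiliary Lemmas

The first lemma is Weil's bound for additive character sums.

**Lemma 7.1** ([Wei48]). *Let $q$ be prime, and let $P\in\mathbb Z_q[a]$ have degree $r$ with $1\le r<q$. For uniform $a\in\mathbb Z_q$, we have $|\mathbb E\,e^{2\pi iP(a)/q}|\le(r-1)q^{-1/2}$.*

*Fejér noise of order $\Lambda$* is the distribution on $\mathbb T$ with density
$$\sum_{|j|<\Lambda}\Big(1-\frac{|j|}\Lambda\Big)e^{2\pi ijx}=\frac{\sin^2(\pi\Lambda x)}{\Lambda\sin^2(\pi x)}.$$

**Lemma 7.2.** *Fejér noise $\zeta$ of order $\Lambda$ satisfies $\mathbb P(\|\zeta\|>t)\le1/(2\Lambda t)$. Moreover, let $X$ be a random element of $\mathbb T^s$ with $|\mathbb E\,e^{2\pi i\langle z,X\rangle}|\le\sigma$ for every nonzero $z\in\mathbb Z^s$ with all $|z_j|<\Lambda$. After independent Fejér noise is added to each coordinate, its law is within total variation distance $(2\Lambda)^s\sigma$ of uniform.*

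*Proof.* The density is at most $1/(4\Lambda\|x\|^2)$, and integrating gives the tail bound. The density of the noisy vector is a trigonometric polynomial with constant term $1$. It has fewer than $(2\Lambda)^s$ other coefficients, each of absolute value at most $\sigma$. ∎

The last lemma says that rare events with limited independence are nearly independent.

**Lemma 7.3.** *Let $\ell\ge D$, and let $F\subseteq[\ell]$ be a random set with $\mathbb P(U\subseteq F)=\tau^{|U|}$ whenever $|U|\le D$. Let $F'$ contain each index independently with probability $\tau$. Then $F$ and $F'$ are within total variation distance $(2\ell\tau)^D$.*

*Proof.* For $|S|<D$, the Bonferroni inequalities give
$$\Big|\,\mathbb P(F=S)-\sum_{U\supseteq S,\ |U|<D}(-1)^{|U\setminus S|}\tau^{|U|}\Big|\le\sum_{U\supseteq S,\ |U|=D}\tau^D,$$
and the same holds for $F'$. Summing over $S$, we get
$$\sum_{|S|<D}|\mathbb P(F=S)-\mathbb P(F'=S)|\le2(2^D-1)\binom\ell D\tau^D .$$
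Each of $F$ and $F'$ has size at least $D$ with probability at most $\binom\ell D\tau^D$. Adding these contributions and halving gives $2^D\binom\ell D\tau^D\le(2\ell\tau)^D$. ∎

## References

[AAK+07] N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld and N. Xie. Testing $k$-wise and almost $k$-wise independence. STOC 2007.

[AKS98] N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[ASS+24] S. Agrawal, S. Saha, N. Schwartzbach, A. Vanukuri and P. Vasudevan. $k$-SUM in the sparse regime: complexity and applications. CRYPTO 2024.

[BB20] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 2019.

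[BN00] D. Bleichenbacher and P. Nguyen. Noisy polynomial interpolation and noisy Chinese remaindering. EUROCRYPT 2000.

[Buk15] B. Bukh. Random algebraic construction of extremal graphs. *Bulletin of the London Mathematical Society*, 2015.

[DKL09] Y. Dodis, Y. Kalai and S. Lovett. On cryptography with auxiliary input. STOC 2009.

[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

[GHJS] R. Ghosal, I. Hair, A. Jain and A. Sahai. Using the planted clique conjecture for cryptography: public-key encryption from planted clique and noisy $k$-LIN over expanders. arXiv:2611.11701.

[Gre05] B. Green. Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica*, 2005.

[HS24] S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. STOC 2024.

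[Jer92] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 1992.

[Kuč95] L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 1995.

[LO85] J. Lagarias and A. Odlyzko. Solving low-density subset sum problems. *Journal of the ACM*, 1985.

[MAC20] J. Mardia, H. Asi and K. A. Chandrasekher. Finding planted cliques in sublinear time. arXiv:2004.12002.

[MVW24] J. Mardia, K. A. Verchand and A. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.

[NP99] M. Naor and B. Pinkas. Oblivious transfer and polynomial evaluation. STOC 1999.

[RS19] M. Rácz and B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050.

[Sho97] V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT 1997.

[Wei48] A. Weil. On some exponential sums. *Proceedings of the National Academy of Sciences*, 1948.
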